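# Irrational Potentials: The Power of Real Coefficients in Latticed $k$-Induction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latticed $k$-induction turns one linear template into a piecewise bound on the expected output of a probabilistic loop. The template is solved over the reals by bilinear programming and then rounded to rationals. We show that for affine loops with conditionals, real coefficients add proving power.

First, we construct loops of size polynomial in $n$ on which a linear 2-inductive potential proves a positive lower bound for an unbounded family of initial states. No rational piecewise polynomial potential of degree below $2^{n-2}$ does so, whatever its induction depth or number of pieces. Second, it is $\exists\mathbb R$-hard to distinguish loops on which linear 2-induction proves an expected output of at least 1 from loops that always output 0. Third, for upper bounds on nonnegative outputs, the linear potentials can encode the solutions in the unit cube of any integer quadratic system, at all depths $k\ge2$ at once. Finally, we give an exact bilinear encoding with one weight per node of the unfolding tree. Linear synthesis is thus $\exists\mathbb R$-complete for explicitly given loops with fixed $k\ge 2$ and fixed branching.

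## 1 Introduction

Quantitative analysis of probabilistic programs often proceeds by guessing the shape of a bound and solving for its coefficients. With a linear template, an affine loop and ordinary induction, the constraints form a rational linear program. Whenever a real solution exists, so does a short rational one.

Latticed $k$-induction [2] weakens the inductive condition by inserting a pointwise minimum or maximum between loop iterations. Yang, Feng, Fu, Zhan, Ke and Wu [15] turned it into a synthesis method. They reduce the search for a linear *potential function* to bilinear programming, and the potential then yields a piecewise bound. Their implementation rounds the solver's output by continued fractions or truncation and checks it again.

This raises a question: **can a linear potential with real coefficients prove something that no comparably simple rational certificate can?** There are two challenges.

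- (a) An irrational solution of one bilinear program says little. A deeper unrolling, a higher degree, more pieces or a stronger invariant might remove the irrationality.
- (b) Hardness of that bilinear program also says little. A different proof rule might establish the same bounds more cheaply.

For the first challenge, we construct affine loops of size $\mathrm{poly}(n)$ and initial states $s_0,s_1,\dots$ for which linear 2-induction proves an expected output of at least 1 from every $s_j$. Any piecewise polynomial potential of degree $D$ over a number field $\mathbb K$ that proves this must satisfy $4D\,[\mathbb K:\mathbb Q]\ge 2^n$ (Theorem 5.1). This is unconditional, and it holds for every depth, number of pieces and supporting invariant.

For the second challenge, we show that separating "provable by linear 2-induction" from "false" is hard for the existential theory of the reals (Theorem 5.2). Unless $\mathrm{NP}=\exists\mathbb R$, no sound proof system with short, efficiently checkable proofs covers linear 2-induction.

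Both results concern lower bounds on nonnegative outputs or, by negation, upper bounds on nonpositive ones. For upper bounds on nonnegative outputs we prove a universality theorem for the set of potentials (Theorem 5.4).

*Technical Contributions.* The main observation is that 2-induction can reason about a fair coin as if it had any real bias. The same view of the multipliers gives an exact encoding that avoids enumerating the doubly exponentially many unfoldings used in [15] (Theorem 6.1).

## 2 Preliminaries

### 2.1 Probabilistic Loops

An *explicit affine loop* over states $s\in\mathbb R^d$ is a binary decision tree whose inner nodes test rational affine inequalities. Each leaf is either `exit` or a list of at most $b$ branches $(p_i,T_i)$. Here the $p_i$ are rational probabilities summing to 1 and the $T_i$ are rational affine maps. One iteration finds the leaf of the current state and either exits or applies $T_i$ with probability $p_i$. This is a while loop whose guard is the union of the non-exit leaves.

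A loop comes with a rational affine return function $f$ and an *invariant* $I$, a rational polyhedron closed under successors. We write $V(s)$ for the expected value of $f$ at exit when starting from $s$. As in [15], a "linear" potential may have a constant term.

### 2.2 $k$-Induction and Potential Functions

Let $\Phi g(s)=f(s)$ at exit states and $\Phi g(s)=\sum_i p_i\,g(T_is)$ elsewhere. Put $\Psi_h g=\max\{\Phi g,h\}$.

**Definition 2.1 ([15]).** A function $h$ is a *$k$-lower potential* if $\Phi(\Psi_h^{k-1}h)\ge h$ on $I$. Its *piecewise bound* is $H=\Psi_h^{k-1}h$. A *$k$-upper potential* is defined with $\min$ and $\le$ instead.

Negating $f$ and $h$ exchanges the two notions. We need only the following elementary case of the soundness results in [2, 15].

**Lemma 2.2.** *Suppose $h$ satisfies the $k$-lower condition on a set $R$ closed under successors. Then it satisfies the $(k+1)$-lower condition on $R$, and $h\le H\le\Phi H$ on $R$. If the runs from $s\in R$ have bounded length, then $H(s)\le V(s)$.*

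*Proof.* The iterates $H_j=\Psi_h^jh$ increase, because $H_1\ge H_0$ and $\Psi_h$ is monotone. Hence $\Phi H_k\ge\Phi H_{k-1}\ge h$ on $R$. For $k\ge2$ we also get $\Phi H_{k-1}\ge\max\{\Phi H_{k-2},h\}=H_{k-1}$, and for $k=1$ this inequality is the hypothesis. So $H\le\Phi^tH$ on $R$ for all $t$. Once $t$ exceeds the length of every run from $s$, we have $\Phi^tH(s)=V(s)$. ∎

In every loop constructed below, the runs from each state of $I$ have bounded length. Only finitely many states are then reachable, so the prerequisites (P1) and (P2) of [15] hold for each initial state.

### 2.3 Real Arithmetic

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the existential theory of the reals. It contains NP. For a polynomial $G$, let $\|G\|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative.

**Fact 2.3 ([1]).** *Solvability in $[1/2,2]^n$ of a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ is $\exists\mathbb R$-complete.*

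Substituting $x=(1+3t)/2$ shows that solvability of integer quadratic equations in $[0,1]^n$ is $\exists\mathbb R$-hard. Summing their squares shows the same for the existence of a zero in $[0,1]^n$ of a nonnegative integer polynomial of degree at most 4.

**Fact 2.4 ([6, Theorem 1], specialized to the cube).** *Let $n\ge2$, and let $F\in\mathbb Z[t_1,\dots,t_n]$ have degree at most 4 and be positive on $[0,1]^n$. Then on $[0,1]^n$,*
$$F\ \ge\ \big(16\cdot4^n\max\{\|F\|,6n\}\big)^{-n8^n}.$$

## 3 An Overview of Our Approach

We illustrate the construction on the equation $2t^2=1$.

*Step 1: Discarding a branch.* Suppose a fair coin chooses between linear updates $A_0$ and $A_1$. We insert an intermediate state on which the template $g$ vanishes. The 2-lower condition becomes
$$g(v)\le\tfrac12\max\{0,g(A_0v)\}+\tfrac12\max\{0,g(A_1v)\}.$$

*Step 2: Changing the bias.* Let the program double its registers at each toss, so that $A_\beta=2M_\beta$. Since $\theta a\le\max\{0,a\}$ for $\theta\in[0,1]$, the condition follows from
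$$g=(1-\xi)\,g\circ M_0+\xi\,g\circ M_1$$
for any real $\xi\in[0,1]$. Thus a martingale for the coin of bias $\xi$ serves as a certificate for the fair coin.

*Step 3: Testing an equation.* The program tosses $N$ coins and counts the heads $S$. It outputs a multiple of the positive part of
$$\kappa(1+N+N^2+N^3)-(2S^2-N^2)^2 .$$
Under bias $1/\sqrt2$ the subtracted square has mean $O(N^3)$, so the whole expression has positive mean for a suitable constant $\kappa$. Its conditional mean is a polynomial of degree 4. This becomes a linear function if the program stores monomials in its variables.

*Step 4: Ruling out other certificates.* For large $N$, the output is positive only if $S/N$ is close to a solution. If there is no solution, the output is always 0. If there is one, an inductive certificate must locate it with unbounded precision. A rational certificate of low degree cannot do so when the solution has high algebraic degree.

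## 4 Loops That Test Real Equations

### 4.1 Register Programs

A *register program* has finitely many locations. At location $q$ it holds a vector $v\in\mathbb R_{\ge0}^{d_q}$ and evaluates a decision tree of homogeneous linear tests. A leaf is either `halt` or a pair of moves $(q_0,A_0),(q_1,A_1)$. The $A_\beta$ are rational matrices with $A_\beta v\ge0$ for every $v$ reaching that leaf.

A fair coin $\beta$ sends the program to $q_\beta$ with vector $A_\beta v$. A deterministic move is a pair of equal moves. The program also halts whenever $v=0$. On halting it outputs the sum of the entries of $v$.

We compile a register program into an explicit affine loop of polynomial size. Each location $q$ gets a *visible* block of variables $x_q$ and a *hidden* block $\hat x_q$. The invariant is the nonnegative orthant, and $f$ is the sum of all variables. The loop acts as follows.

- It exits unless exactly one block is nonzero. On the orthant this takes one test on the sum of all variables and, for each block, one test on the sum of the variables outside it.
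- If the nonzero block is $\hat x_q$, it executes $x_q:=\hat x_q;\ \hat x_q:=0$.
- If the nonzero block is $x_q$, it evaluates the tree of $q$ and exits on `halt`. Otherwise it tosses $\beta$ and executes $\hat x_{q_\beta}:=A_\beta x_q;\ x_q:=0$.

The loop simulates each move in two iterations and has the same output distribution.

**Lemma 4.1.** *Let $g_q$ be real linear forms whose coefficients are all at most 1. Suppose that at every non-halting leaf of every location $q$,*
$$g_q(v)\le\tfrac12\sum_{\beta\in\{0,1\}}\max\{0,\,g_{q_\beta}(A_\beta v)\}.\tag{1}$$
*Then $h=\sum_q g_q(x_q)$ is a 2-lower potential of the compiled loop.*

*Proof.* Let $H=\max\{\Phi h,h\}$. Call a non-exit state hidden or visible according to its nonzero block. At exit states $\Phi h=f\ge0$. At hidden states $h=0$. At visible states $\Phi h=0$, since all visible blocks of the successors are zero. Hence $H\ge0$ on the orthant.

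We check $\Phi H\ge h$. At exit states $\Phi H=f\ge h$ by the bound on the coefficients. At hidden states $\Phi H\ge0=h$. At a visible state with $x_q=v$, the value of $H$ at successor $\beta$ is $\max\{0,g_{q_\beta}(A_\beta v)\}$, including when $A_\beta v=0$. The required inequality is therefore (1). ∎

### 4.2 The Loop $P_F$

Fix $n\ge2$ and a nonnegative $F\in\mathbb Z[t_1,\dots,t_n]$ of degree at most 4. With $S=(S_1,\dots,S_n)$, define
$$\kappa=256\|F\|+1,\qquad W(S,N)=\kappa(1+N+N^2+N^3)-N^4F(S/N),\qquad C=256\|W\|.$$

Registers $v$ are indexed by the monomials of degree at most 4 in the symbols $(S,N,r)$. For a polynomial $G=\sum_m G_m\,m$ of degree at most 4, put $\langle G,v\rangle=\sum_mG_mv_m$. We call $\langle1,v\rangle$ the *weight* of $v$.

Let $\operatorname{mon}(\pi)$ be the vector of values of these monomials at $\pi\in\mathbb R^{n+2}$. For an affine map $\sigma$ of $\mathbb R^{n+2}$, define the matrix $M_\sigma$ by $(M_\sigma v)_m=\langle m\circ\sigma,v\rangle$. Then
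$$\langle G,M_\sigma v\rangle=\langle G\circ\sigma,v\rangle,\qquad M_\sigma\operatorname{mon}(\pi)=\operatorname{mon}(\sigma\pi).$$

The register program has locations $0,\dots,n+1$ and $\mathsf{out}$. Location 0 holds $v$ and a counter $c$. Locations $1,\dots,n+1$ hold $v$, and $\mathsf{out}$ holds one number $y$. The program halts at $\mathsf{out}$, and at any other location if the weight is 0. Otherwise it acts as follows.

- **Location 0.** If $c\ge\langle1,v\rangle$, subtract $\langle1,v\rangle$ from $c$, apply $M_{[N:=2N]}$ and stay. Otherwise apply $M_{[S:=0,\ r:=N]}$ and go to location 1.
- **Location $i$, for $1\le i\le n$.** If $v_m=0$ for all monomials $m$ divisible by $r$, apply $M_{[r:=N]}$ and go to $i+1$. Otherwise let $\sigma_{i,\beta}=[S_i:=S_i+\beta,\ r:=r-1]$ and $A_\beta=2M_{\sigma_{i,\beta}}$. If $A_0v\ge0$ and $A_1v\ge0$, toss $\beta$, apply $A_\beta$ and stay. If not, halt.
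- **Location $n+1$.** Go to $\mathsf{out}$ with $y=\max\{0,\langle W,v\rangle\}$, using one test.

Let $P_F$ be the compiled loop. It has $O(n^5)$ variables and is computable from $F$ in polynomial time.

Every run of $P_F$ from the orthant is finite. At location 0, each move that stays lowers $c/\langle1,v\rangle$ by 1. At location $i$, each toss lowers $\langle r,v\rangle/\langle1,v\rangle$ by 1. Both ratios remain nonnegative. By König's lemma, the runs from each state have bounded length.

For $j\in\mathbb N$, let $s_j$ be the state whose only nonzero block is the visible block of location 0, with $c=Cj$ and $v=C\operatorname{mon}(0,1,0)$. These states lie on a ray.

**Lemma 4.2.** *Let $N=2^j$. For $0\le i\le n$, the run from $s_j$ enters location $i+1$ with*
$$v=C\,2^{iN}\operatorname{mon}(S_1,\dots,S_i,0,\dots,0,N,N),$$
*where $S_1,\dots,S_n$ are independent with distribution $\mathrm{Bin}(N,\frac12)$. It outputs $C\,2^{nN}\max\{0,W(S,N)\}$. This output is 0 whenever $F(S/N)\ge4\kappa/N$.*

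*Proof.* Location 0 doubles $N$ exactly $j$ times. From then on, $v$ is a positive multiple of $\operatorname{mon}(\pi)$ for a nonnegative integer point $\pi$. At location $i$, both nonnegativity tests pass while $r\ge1$, and the program moves on exactly when $r=0$. So it makes $N$ tosses there. Finally, $W(S,N)\le4\kappa N^3-N^4F(S/N)$. ∎

### 4.3 A Linear Potential from a Real Zero

**Proposition 4.3.** *If $F(\xi)=0$ for some $\xi\in[0,1]^n$, then $P_F$ has a linear 2-lower potential $h$, with coefficients in $\mathbb Q(\xi)$, such that $h(s_j)=1$ for all $j$.*

*Proof.* For $X\sim\mathrm{Bin}(t,p)$,
$$\mathbb E(a+X)^e=\sum_{m\le e}\binom em a^{e-m}\sum_{l\le m}\left\{{m\atop l}\right\}p^l\,t(t-1)\cdots(t-l+1),\tag{2}$$
where the braces denote Stirling numbers of the second kind. This is a polynomial in $(a,t)$ of degree $e$ with leading form $(a+pt)^e$. For $e=0,\dots,4$ its norm is at most $1,2,6,26,150$ respectively, and hence at most $4^e$.

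For $1\le i\le n$, take independent $X_i\sim\mathrm{Bin}(r,\xi_i)$ and $X_l\sim\mathrm{Bin}(N,\xi_l)$ for $l>i$. Define
$$G_i(S,N,r)=\mathbb E\,W(S_1,\dots,S_{i-1},S_i+X_i,\dots,S_n+X_n,N),\qquad G_{n+1}=W.$$
By (2), each $G_i$ is a polynomial over $\mathbb Q(\xi)$ of degree at most 4, and $\|G_i\|\le256\|W\|=C$. These polynomials satisfy
$$G_i=(1-\xi_i)\,G_i\circ\sigma_{i,0}+\xi_i\,G_i\circ\sigma_{i,1},\tag{3}$$
$$G_i(S,N,0)=G_{i+1}(S,N,N).\tag{4}$$
For integers $N\ge0$ and $r\ge1$, (3) follows by conditioning on the first trial of $X_i$, and (4) is immediate. Both therefore hold as polynomial identities.

Moreover, $G_1(0,N,N)=\kappa(1+N+N^2+N^3)-Q(N)$, where $\|Q\|\le256\|F\|=\kappa-1$. By the leading forms in (2), the coefficient of $N^4$ in $Q$ is $F(\xi)=0$. Hence
$$G_1(0,N,N)-1\ \text{ has nonnegative coefficients.}\tag{5}$$

Set
$$g_0=\langle1,v\rangle/C,\qquad g_i=\langle G_i,v\rangle/C\quad(1\le i\le n+1),\qquad g_{\mathsf{out}}=y/C.$$
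All coefficients are at most 1. We verify (1) for every $v\ge0$, not only for reachable vectors.

- Doubling $N$ leaves $g_0$ unchanged.
- On the move from 0 to 1, the new value is $\langle G_1(0,N,N),v\rangle/C$. By (5), this is at least $g_0$.
- For a toss at location $i$, (3) gives $g_i(v)=\frac12(1-\xi_i)\,g_i(A_0v)+\frac12\xi_i\,g_i(A_1v)$. This implies (1), since $\xi_i\in[0,1]$.
- On the move from $i$ to $i+1$, all entries of $v$ involving $r$ vanish. By (4), $g_i(v)=g_{i+1}(M_{[r:=N]}v)$.
- On the last move, $\langle W,v\rangle\le y$.

Lemma 4.1 gives the potential, and $h(s_j)=C/C=1$. ∎

## 5 Limits of Rational Certificates

### 5.1 An Unconditional Separation

Let $\mathbb K\subset\mathbb R$ be a number field and let $D\ge1$. A function is *$(\mathbb K,D)$-piecewise* if finitely many polynomials over $\mathbb K$ of degree at most $D$ divide the state space, by their signs, into regions on each of which the function equals another such polynomial.

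This class is closed under $\Phi$. It is also closed under $\max$, since we may add differences of pieces to the dividing polynomials. So if $h$ belongs to it, so does its piecewise bound at every depth.

**Theorem 5.1.** *For $n\ge3$, let $F=\sum_{i<n}(t_{i+1}-t_i^2)^2+(2t_n^2-1)^2$.*

1. *$P_F$ has a linear 2-lower potential $h$, over a number field of degree $2^n$, with $h(s_j)=1$ for all $j$.*
2. *Suppose $4D\,[\mathbb K:\mathbb Q]<2^n$. Let $h$ be $(\mathbb K,D)$-piecewise and satisfy the $k$-lower condition, for some $k$, on the states reachable from $s_0,s_1,\dots$. Then $h(s_j)\le H(s_j)\le0$ for all sufficiently large $j$.*

*Proof.* The polynomial $F$ has exactly one zero in the cube. Its coordinates are powers of the first coordinate $\alpha=2^{-1/2^n}$. By Eisenstein's criterion, $\alpha$ has degree $2^n$. Part 1 now follows from Proposition 4.3.

For part 2, let $N=2^j$ and let $0\le a\le N$ be an integer. Write $u(a,N)$ for the state whose only nonzero block is
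$$x_2=C\,2^N\operatorname{mon}(a,0,\dots,0,N,N).$$
By Lemma 4.2, all these states are reachable from $s_j$, and every run from $s_j$ passes through one of them. Since $H\le\Phi H$ on reachable states,
$$H(s_j)\le\max_{0\le a\le N}H(u(a,N)).\tag{6}$$

*The sign of $H$ is eventually constant near $\alpha$.* The sign of $H$ is determined by the signs of finitely many polynomials $Q$ over $\mathbb K$ of degree at most $D$. For each of them,
$$Q(u(a,N))=\sum_{l=0}^D2^{lN}Q_l(a,N),\qquad Q_l\in\mathbb K[a,N],\quad\deg Q_l\le4D.$$
If all $Q_l$ are zero, the sign is constant. Otherwise take the largest $l$ with $Q_l\ne0$, and let $e=\deg Q_l$. As $N\to\infty$, uniformly in $0\le a\le N$,
$$Q(u(a,N))=2^{lN}N^e\big(p(a/N)+o(1)\big),$$
where $p\in\mathbb K[t]$ is nonzero and has degree at most $4D$.

We have $p(\alpha)\ne0$, since otherwise $2^n\le[\mathbb K(\alpha):\mathbb Q]\le4D\,[\mathbb K:\mathbb Q]$. There are only finitely many $Q$. So there are $0<\delta<\alpha$ and $N_0$ such that $H(u(a,N))$ has the same sign whenever $N\ge N_0$ and $|a/N-\alpha|\le\delta$.

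*That sign is not positive.* On the compact part of the cube where $|t_1-\alpha|\ge\delta/2$, the polynomial $F$ has a positive minimum. By Lemma 4.2, for large $N$ we have $V(u(a,N))=0$ whenever $|a/N-\alpha|\ge\delta/2$. Lemma 2.2 gives $H(u(a,N))\le0$ at these states.

For large $N$, one of these states also satisfies $|a/N-\alpha|\le\delta$. The constant sign is therefore not positive, and $H(u(a,N))\le0$ for every $a$. Now apply (6). ∎

Already for $n=3$, no rational piecewise linear potential of any depth proves the bound. In general, rational potentials need degree at least $2^{n-2}$. For piecewise linear potentials, the least degree of the coefficient field lies between $2^{n-2}$ and $2^n$.

Part 2 uses only reachable states, so a stronger invariant cannot help. The unbounded family of initial states is needed, because a single $s_j$ reaches only finitely many states.

### 5.2 Separating Provable Bounds from False Ones

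**Theorem 5.2.** *Given an explicit affine loop and a rational initial state $s^*$, it is $\exists\mathbb R$-hard to distinguish the following cases.*

- **(Y)** *Some linear 2-lower potential has $h(s^*)\ge1$.*
- **(N)** *Every run from $s^*$ outputs 0.*

*This holds even if each iteration tosses at most one fair coin, the invariant is the nonnegative orthant, $f$ is the sum of the variables, and the runs from each state of the invariant have bounded length.*

*Proof.* We reduce from the zero problem stated after Fact 2.3. Given $F$, let $\varepsilon$ be the lower bound in Fact 2.4, and choose an integer $j$ with $2^j\ge4\kappa/\varepsilon$. Since $\log_2(1/\varepsilon)$ is singly exponential, such a $j$ can be written in binary in polynomial time. Output $P_F$ and $s^*=s_j$.

If $F$ has a zero in the cube, Proposition 4.3 gives (Y). Otherwise $F\ge\varepsilon\ge4\kappa/2^j$ on the cube, and Lemma 4.2 gives (N). ∎

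**Corollary 5.3.** *Consider a proof system for statements $V(s^*)\ge1$ that is sound on the loops of Theorem 5.2 and whose proofs can be checked in polynomial time. If it has polynomial-size proofs for all instances in (Y), then $\mathrm{NP}=\exists\mathbb R$.*

*Proof.* Apply the reduction, guess a proof and check it. By soundness, no proof exists in case (N). ∎

The corollary places no restriction on the form of the proofs. They need not use templates or induction.

### 5.3 Upper Bounds on Nonnegative Outputs

For $\xi\in\mathbb R^n$, let $\mu(\xi)$ be the vector of values of all monomials of degree at most 2.

**Theorem 5.4.** *Let $Z\subseteq[0,1]^n$ be the solution set of a system of integer quadratic equations. In polynomial time one can construct a deterministic explicit affine loop, with $f\ge0$ on $I$ and a distinguished block of variables $x$, that has the following property. For every $k\ge2$, the coefficient vectors of $x$ in its linear $k$-upper potentials are exactly*
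$$\{\lambda\,(1,\mu(\xi)):\ \lambda\ge1,\ \xi\in Z\}.$$

*Proof.* The block $x$ consists of a variable $z$ and one variable for each monomial of degree at most 2. On a row vector $a$ of coefficients, impose two kinds of constraints.

- *Linear constraints:* $a_z=a_1$, and $\sum_mq_ma_m=0$ for each given equation $q=0$.
- *Product constraints:* for each $i\le j$, some $w\in[0,1]$ satisfies $a_{t_i}=wa_1$ and $a_{t_it_j}=wa_{t_j}$.

The solutions with $a_z\ge1$ form the displayed set. Each constraint $e$ can be written as
$$\exists w\in[0,1]:\quad a(B_e+wB'_e)=0,\tag{7}$$
with integer matrices of two columns. For linear constraints $B'_e=0$. For product constraints, the row of $z$ is zero in both matrices.

Add variables $y\in\mathbb R^2$, a location variable $\ell$ and a counter $c$. Let $I=\{x\ge0,\ c\ge0\}$ and $f=z$. If $c\ge1$ and one of the following cases applies, the loop executes it and decrements $c$. Otherwise it exits.

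- If $\ell=2e$ and $x+B_ey\ge0$, set $x:=x+B_ey$ and $\ell:=2e+1$.
- If $\ell=2e+1$ and $x+B'_ey\ge0$, set $x:=x+B'_ey$ and $y:=-y$.

*Necessity.* Let $h$ be a linear $k$-upper potential with coefficient vector $a$ on $x$. At exit states with $c=0$ we need $h\ge z$, so $a_z\ge1$.

Fix $e$ and $y$. Choose $x\ge0$ so large that $x+B_ey$ and $x+(B_e+B'_e)y$ are nonnegative. For $\tau>0$, start from the state $u_0$ with values $(\tau x,\tau y)$, $\ell=2e$ and $c=k$. The run visits $u_1,\dots,u_k$, whose $x$-blocks alternate between $\tau$ times these two vectors.

The $k$-upper condition at $u_0$ says $\min_{1\le i\le k}h(u_i)\le h(u_0)$. Dividing by $\tau$ and letting $\tau\to\infty$ gives
$$\min\{aB_ey,\ a(B_e+B'_e)y\}\le0\quad\text{for all }y.\tag{8}$$
By the separating hyperplane theorem, the segment from $aB_e$ to $a(B_e+B'_e)$ contains the origin. This is (7).

*Sufficiency.* Let $a$ lie in the displayed set and put $h=a\cdot x$. Then $h\ge z$ on $I$, which settles the exit states. A step belonging to a linear constraint preserves $h$.

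Consider a state $u_0$ that takes a step belonging to a product constraint. Such steps preserve $z$. If the successor $u_1$ exits, the 2-upper condition follows from $f(u_1)=z\le h(u_0)$. Otherwise it reads $\min\{h(u_1),h(u_2)\}\le h(u_0)$. For $\ell=2e$ this is (8), which follows from (7). For $\ell=2e+1$ we have $h(u_2)=h(u_0)$.

So $h$ is a 2-upper potential, and hence a $k$-upper potential for every $k\ge2$. ∎

For example, $2t^2=1$ gives a loop that has a linear 2-upper potential but no rational linear upper potential at any depth.

## 6 An Exact Encoding without Enumerating Unfoldings

The bilinear program of [15] has one multiplier per unfolding strategy. A full $b$-ary tree admits at least $2^{b^{k-1}}$ strategies when $k\ge2$. We show that one weight per node is enough.

Fix a loop with $d$ variables and $L$ leaves. Running it from $s\in I$ for up to $k-1$ iterations gives a tree with at most $\nu=1+b+\dots+b^{k-1}$ nodes. Label each node with the leaf that its state reaches.

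A *cell* is the set of states of $I$ that yield a given labelled tree. It is cut out of $I$ by at most $L\nu$ affine inequalities. On a cell, node $w$ has a fixed probability $p_w$ and an affine state $T_ws$. For a linear template $h$, put
$$\rho_w(s)=p_w\,(\Phi h-h)(T_ws).$$
On the cell, this is affine in $s$ for fixed $h$, and affine in the coefficients of $h$ for fixed $s$.

**Theorem 6.1.** *A linear $h$ is a $k$-lower potential if and only if the following holds for every nonempty cell, with closure $\{s:c_i(s)\ge0\text{ for all }i\}$. There are numbers $\lambda_0,\lambda_i\ge0$ and $\theta_w$ such that*
$$\theta_{\mathrm{root}}=1,\qquad 0\le\theta_w\le\theta_{\mathrm{parent}(w)},\qquad\sum_w\theta_w\rho_w\equiv\lambda_0+\sum_i\lambda_ic_i.\tag{9}$$
*The number of nonempty cells is at most $L^\nu$, and also at most $(2Lb)^{O(kd)}$.*

*Proof.* Let $\Delta_j=\Phi(\Psi_h^{j-1}h)-h$. Then $\Psi_h^jh=h+\max\{0,\Delta_j\}$, and so
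$$\Delta_{j+1}(s)=\Delta_1(s)+\sum_ip_i\max\{0,\Delta_j(T_is)\},$$
where the sum is empty at exit states. By induction, $\Delta_k(s)$ is the maximum of $\sum_{w\in U}\rho_w(s)$ over the subtrees $U$ that contain the root.

Let $\Theta$ be the polytope given by the first two conditions of (9). It is the convex hull of the indicator vectors of these subtrees. Indeed, each $\theta\in\Theta$ is the average over $t\in[0,1)$ of the indicators of $\{w:\theta_w>t\}$. The $k$-lower condition on a cell $\Gamma$ is therefore
$$\inf_{s\in\Gamma}\ \max_{\theta\in\Theta}\ \sum_w\theta_w\rho_w(s)\ \ge\ 0.$$

Both sets are convex, $\Theta$ is compact, and the sum is affine in each argument. The minimax theorem [14] lets us exchange the infimum and the maximum. So the condition holds if and only if a single $\theta$ makes the sum nonnegative on $\Gamma$, or equivalently on its closure. Farkas' lemma turns this into (9).

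There are at most $L^\nu$ labelled trees. A cell is also determined by the signs of at most $M=L\sum_{j<k}(Lb)^j$ affine functions, and these realize at most $(2M+1)^d$ sign vectors. ∎

For $k=1$ the system is a linear program. For a fixed loop, its size is singly exponential in $k$.

**Corollary 6.2.** *Fix $k\ge2$ and $b\ge1$. Deciding whether an explicit affine loop with at most $b$ branches per leaf has a linear $k$-upper potential, or a linear $k$-lower potential, is $\exists\mathbb R$-complete.*

*Proof.* The number $\nu$ is constant. We enumerate the labelled trees and discard empty cells by linear programming. Then (9) is an existential formula of polynomial size. Hardness follows from Theorem 5.4 and Fact 2.3. ∎

Adding the constraint $h(s^*)\ge1$ shows that condition (Y) also lies in $\exists\mathbb R$ for fixed $b$. The hardness in Theorem 5.2 is therefore optimal.

## 7 Related Works & Conclusion

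Batz et al. [2] introduced latticed $k$-induction for checking a given bound. Yang et al. [15] posed the synthesis problem and introduced the unfolding strategies and the bilinear reduction on which Section 6 builds. They do not study its complexity or whether rational solutions exist. Replacing mixtures of strategies by weights on nodes is the sequence-form idea of game theory [9]. Piecewise linear invariants are synthesized directly in [3], and Theorem 5.1 applies to rational certificates of that shape as well.

Bilinear constraints for linear invariants go back to [4]. Hardness is known for propositional templates [10] and for template-based program synthesis [5]. The existence of polyhedral invariants is undecidable [11]. Those results ask whether an object of a prescribed shape exists. In Theorem 5.2 the negative instances are false statements, in the manner of the canonical pairs of proof complexity [13]. The $\exists\mathbb R$-completeness of reachability in parametric Markov models [7] is also related. There the real probabilities are parameters of the model, whereas here they occur only in the proof.

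The closest irrationality result we know is due to Karimov, Ouaknine and Worrell [8], whose ranking certificates for linear constraint loops can require irrational coefficients. Theorem 5.1 concerns expectation bounds, and it gives an exponential trade-off between polynomial degree and field degree at every induction depth. Our construction uses three classical tools: change of measure, Bernstein approximation, and linearization by monomials [12].

These are worst-case results, and they are consistent with the success of rounding on the benchmarks of [15]. Our loops use conditionals and many variables, and the runs in Theorem 5.2 are doubly exponentially long. We do not know whether Theorems 5.1 and 5.2 extend to loop bodies without conditionals, or to upper bounds on nonnegative outputs. The encoding of Section 6 has not been implemented.
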